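\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On finite support duals and their limits in infinite-horizon programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear programs with infinitely many stages in which the past affects the future through a state of dimension $d$. The data vary arbitrarily with time and no variable is assumed to be bounded. We prove that from some stage on, every partial solution that extends to each finite horizon extends to the infinite horizon. Every such program therefore reduces to a semi-infinite linear program. It follows that every duality gap is closed by the limit of a sequence of finite support dual vectors, with no constraint qualification, and that there is no gap at all when the optimal solution is unique. The extension theorem also holds for mixed-integer programs with rational matrices and for stochastic linear programs with random right-hand sides. For arbitrary convex constraints, $d$ successive passages to the limit suffice to determine feasibility, and $d$ may be needed. With random matrices, no Borel dual problem closes all gaps.
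\end{abstract}

\end{frontmatter}

\section{Introduction}

We first fix notation for infinite-horizon linear programs. The \emph{stages} are indexed by $t\in\N=\{0,1,\dots\}$. Stage $t$ has a finite, possibly empty, vector of variables $x_t$. It also has finitely many constraints, or \emph{rows}, which involve only $x_{\le t}=(x_0,\dots,x_t)$. Let $I$ be the set of all rows and $A$ the constraint matrix. For $b\in\R^I$ and a vector $c$ with finite support, the primal problem is
\begin{equation}\label{eq:P}
\inf\{c^\top x : Ax\ge b\}, \tag{IHLP}
\end{equation}
where $x$ ranges over all real sequences. Objectives with infinite support are reduced to this form below. The optimal value of a problem $(*)$ is written $v(*)$.

Let $\R^{(I)}_+$ be the cone of nonnegative vectors in $\R^I$ with finite support. The \emph{finite support dual} is
\begin{equation}\label{eq:FD}
\sup\{b^\top y : A^\top y=c,\ y\in\R^{(I)}_+\}. \tag{FD}
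\end{equation}
The \emph{$N$-th truncation} of \eqref{eq:P} keeps the stages up to $N$, and its value is $v_N$. If \eqref{eq:P} is feasible, finite linear programming duality gives $v(\ref{eq:FD})=\lim_N v_N$. A duality gap thus means that long finite horizons give the wrong answer.

Basu, Martin and Ryan \cite{BMR14} proved that every positive linear functional on $\R^\N$ has finite support. So a gap cannot be closed by any other dual variable defined on the whole constraint space. They also gave a semi-infinite program whose gap is closed by the functional $u\mapsto\lim_k u(k)$, which is defined only on a subspace. More generally, call $\psi$ a \emph{limit functional} if
\[
\psi(u)=\lim_{k\to\infty}u^\top y^k \quad\text{for a sequence } y^k\in\R^{(I)}_+ .
\]
Its domain is the subspace of those $u\in\R^I$ for which the limit exists in $\R$. The \emph{limit dual} is
\begin{equation}\label{eq:LD}
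\sup\{\psi(b) : \psi(Ax)=c^\top x \text{ for all } x\}, \tag{LD}
\end{equation}
where $\psi$ ranges over the limit functionals defined at $b$ and on the range of $A$. Limit functionals are positive, so $v(\ref{eq:FD})\le v(\ref{eq:LD})\le v(\ref{eq:P})$.

\paragraph{Programs of finite width}
Let $H_t$ be the submatrix of $A$ formed by the rows of the stages after $t$ and the columns of the stages up to $t$. Its rank is the dimension of the state that the past hands to the future. The \emph{width} of $A$ is
\[
d=\liminf_{t\to\infty}\ \rank H_t .
\]
A semi-infinite program with $n$ variables and countably many constraints has width at most $n$. A staircase system $B_tx_{t-1}+B'_tx_t\ge b_t$ has width $\liminf_t \rank B_t$. In particular, a planning or control model with $d$ stocks has width at most $d$, however many controls and constraints each period has.

To minimize a total cost $\sum_t c_t^\top x_t$ with nonnegative period costs, add a variable $z$ to stage $0$, add the rows $z\ge\sum_{t\le T}c_t^\top x_t$ for $T\in\N$, and minimize $z$. This raises the width by at most one, and the truncations are the usual finite-horizon problems. For costs of any sign under the $\limsup$ criterion, keep only the new rows with $T\ge T_0$ and let $T_0\to\infty$.

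\begin{question}\label{q1}
For programs of finite width, do limit functionals close every duality gap, with no bounds on the variables and no constraint qualification? When is the finite support dual already enough?
\end{question}

With finitely many variables the answers are known. For a feasible program the limit dual is exact, by the extended Farkas lemma (see \cite[Chapter~3]{GL} and \cite[Proposition~3.9]{BMR17}). The finite support dual is exact when the optimal set is nonempty and bounded \cite{Karney,GL}, and \cite{BMR15} gives a full characterization. These results rest on compactness in $\R^n$.

With infinitely many variables, the asymptotic duality of Duffin \cite{Duffin} (see also \cite[Chapter~3]{AN}) uses a topological closure, which in $\R^\N$ calls for nets of multipliers in place of sequences. The theory specific to infinite horizons \cite{SS,RSB,RS,Ghate} works under additional hypotheses, typically bounds that confine the feasible solutions or the finite-horizon optima to a compact set. Interior point conditions are an alternative, but they bring in singular dual functionals \cite{MRS}.

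The closest result that we know of comes from program verification. It concerns pure integer systems in which the same rational constraints are repeated at every stage. There, a state that starts paths of every finite length starts an infinite path. Zhao, Zhao and Gan \cite[Lemma~7]{ZZG} give a short proof and credit the theorem to Wang and Tan. Like that proof, ours repairs inequalities by adding homogeneous solutions. Their argument also shifts solutions in time, which is not possible when the data vary.

Our main result (Theorem~\ref{thm:main}) says that at all but at most $d$ stages, a partial solution that extends to every finite horizon can be prolonged by one stage so that it keeps this property. Integer variables are allowed. Consequently all but finitely many variables can be eliminated exactly, and Question~\ref{q1} is settled. The limit dual is always exact (Theorem~\ref{thm:limit}). The finite support dual is exact whenever the optimal solution is unique, and also for almost every objective (Theorem~\ref{thm:nogap}).

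These conclusions concern deterministic problems with linear constraints, which raises a second question.

\begin{question}\label{q2}
Is a finite-dimensional state still enough when the data are random, or when the constraints are convex?
\end{question}

Section~\ref{s:trees} shows that the duality theorems survive random right-hand sides. With random matrices they fail, and so does every Borel dual. Section~\ref{s:convex} shows that convex constraints in dimension $d$ require exactly $d$ passages to the limit in the worst case. As a corollary, transfinite value iteration for deterministic dynamic programs with nonnegative convex costs ends by step $\omega\cdot(d+2)$.

\section{Main result}\label{s:main}

Up to Remark~\ref{rem:sharp}, any set of variables may be required to be integer. If this set is nonempty, we assume that $A$ is rational. The vector $b$ is always arbitrary.

An \emph{$N$-solution} is a vector $(x_0,\dots,x_N)$ that satisfies the rows and the integrality requirements of the stages up to $N$. For $s\le N$ let
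\[
K_s^N=\{x_{\le s} : x \text{ is an $N$-solution}\},\qquad K_s=\bigcap_{N\ge s}K_s^N .
\]
Stage $s$ is \emph{exceptional} if, for some $b$, some point of $K_s$ does not extend to a point of $K_{s+1}$. A stage is \emph{late} if neither it nor any later stage is exceptional.

Choose $\rank H_t$ linearly independent rows of $H_t$, and let the \emph{state} $h_t(x)$ be the vector of their values at $x_{\le t}$. The rows after stage $t$ depend on $x_{\le t}$ only through $h_t(x)$. Hence solutions can be \emph{spliced}: if $u$ is a $t$-solution and $x$ is an $N$-solution with $h_t(u)=h_t(x)$, then $(u,x_{t+1},\dots,x_N)$ is an $N$-solution.

We use the following standard fact (compare \cite[Section~17.1]{Schrijver}). A proof is included in \ref{ap:small}.

\begin{lemma}\label{lem:small}
Consider finite systems $Gz\ge g$ with a fixed matrix $G$ and a fixed set of integer variables, where $G$ is rational if that set is nonempty. There is a constant $\kappa$ such that every solvable system has a solution with $\|z\|\le\kappa(1+\|g\|)$. Consequently, the set of $g$ for which the system is solvable is closed.
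\end{lemma}

In particular, each $K_s^N$ is closed.

Next we measure how far the state at stage $t$ can still be moved once the stages up to $s$ are fixed. For $s\le t\le N$ define
\begin{align*}
C_s^N&=\{(r_0,\dots,r_N) : r_{\le s}=0,\ (Ar)_i\ge0 \text{ for all rows $i$ up to stage } N\},\\
L_{s,t}^N&=\spn h_t(C_s^N).
\end{align*}
No integrality is imposed in $C_s^N$, and neither set depends on $b$. The subspace $L^N_{s,t}$ decreases as $s$ or $N$ increases. So for all large $N$ it equals a fixed subspace $L_{s,t}$. Call stage $s$ \emph{regular} if $L_{s,t}=L_{s+1,t}$ for some $t>s$.

\begin{lemma}\label{lem:regular}
A regular stage is not exceptional.
\end{lemma}

\begin{proof}
Let $s$ be regular. Choose $t>s$, $N_0\ge t$ and a subspace $L$ with
\begin{equation}\label{eq:L}
L^N_{s,t}=L^N_{s+1,t}=L\qquad\text{for all } N\ge N_0 .
\end{equation}
Put $\K=\Z$ if there are integer variables and $\K=\R$ otherwise. Let $g^1,\dots,g^m$ be generators of the polyhedral cone $C_{s+1}^{N_0}$ with entries in $\K$. Their states $\gamma^j=h_t(g^j)$ span $L$.

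Fix $b$ and $p\in K_s$. For each $N\ge N_0$ choose an $N$-solution $x^N$ that extends $p$. The vectors $x^N_{s+1}$ may be unbounded. We replace them by bounded ones in two steps.

\begin{claim}\label{cl:bounded}
There is a bounded sequence of $t$-solutions $z^N$ extending $p$, and there are $\mu^N\in\K^m$, such that $h_t(x^N)=h_t(z^N)+\sum_j\mu^N_j\gamma^j$.
\end{claim}

\begin{proof}
The real vectors that extend $p$ and satisfy the rows up to stage $N_0$ form a polyhedron $Q+C_s^{N_0}$, where $Q$ is a polytope. By \eqref{eq:L}, $h_t(x^N)\in h_t(Q)+L$. Rounding the coefficients of the $\gamma^j$ gives
\[
h_t(x^N)=\xi^N+\sum_j k_j^N\gamma^j
\]
with $k^N\in\Z^m$ and $(\xi^N)$ bounded. Consider the following system in $(z,k)$:
\[
z \text{ is a $t$-solution},\qquad z_{\le s}=p,\qquad k\in\K^m,\qquad h_t(z)-\sum_jk_j\gamma^j=\xi^N .
\]
It is solved by $(x^N_{\le t},k^N)$. Its matrix does not depend on $N$ and is rational when $\K=\Z$. Its right-hand side is bounded in $N$. By Lemma~\ref{lem:small} it has solutions $(z^N,\bar k^N)$ that are bounded in $N$. Take $\mu^N=k^N-\bar k^N$.
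\end{proof}

\begin{claim}\label{cl:extend}
For every $N\ge N_0$ we have $z^N_{\le s+1}\in K_{s+1}^N$.
\end{claim}

\begin{proof}
The cone $h_t(C^N_{s+1})$ is contained in the cone generated by the $\gamma^j$, and both span $L$. A relative interior point of the first is therefore a relative interior point of the second. Such a point is a combination of the $\gamma^j$ with strictly positive coefficients. So the homogeneous system
\[
r\in C^N_{s+1},\qquad h_t(r)=\sum_j\lambda_j\gamma^j,\qquad \lambda_1,\dots,\lambda_m>0
\]
has a solution. When $\K=\Z$ its data are rational, so it has a rational solution. After scaling, we may assume that $r$ and $\lambda$ have entries in $\K$ and that $\lambda+\mu^N\ge0$. Then
\[
u=z^N+\sum_j(\lambda_j+\mu_j^N)\,g^j_{\le t}
\]
is a $t$-solution and $x^N+r$ is an $N$-solution. By Claim~\ref{cl:bounded}, $h_t(u)=h_t(x^N+r)$, so the two can be spliced. Every $g^j$ vanishes up to stage $s+1$. Hence the spliced $N$-solution extends $z^N_{\le s+1}$.
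\end{proof}

The sets $K^N_{s+1}$ are closed and decrease with $N$. So any accumulation point of the bounded sequence $z^N_{\le s+1}$ lies in $K_{s+1}$, and it extends $p$.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item If $A$ has width $d<\infty$, then at most $d$ stages are exceptional. In particular, all sufficiently large stages are late.
\item If $s$ is late, then $K_s=\{x_{\le s}: x \text{ is feasible}\}$ for every $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $d+1$ stages are exceptional, and choose $t$ beyond all of them with $\rank H_t=d$. By Lemma~\ref{lem:regular}, the chain
\[
\R^d\supseteq L_{0,t}\supseteq L_{1,t}\supseteq\dots\supseteq L_{t,t}
\]
has $d+1$ strict inclusions. This is impossible.

(ii) A point of $K_s$ extends to a point of $K_{s+1}$, then to a point of $K_{s+2}$, and so on. This produces a feasible solution. The other inclusion is clear.
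\end{proof}

Suppose that $s$ is late and that $c$ is supported on the stages up to $s$. The sets $K_s^N\cap\{\|p\|_\infty\le\delta\}$ are compact and decrease with $N$. So Theorem~\ref{thm:main}(ii) gives, also for mixed-integer programs,
\begin{equation}\label{eq:box}
v(\ref{eq:P})=\lim_{\delta\to\infty}\ \lim_{N\to\infty}\ \min\{c^\top x : x \text{ is an $N$-solution},\ \|x_{\le s}\|_\infty\le\delta\},
\end{equation}
where $\min\emptyset=+\infty$. Only finitely many variables need to be bounded, and the same ones serve for every $b$.

\begin{remark}\label{rem:sharp}
The bound $d$ is attained. Give each stage $j=1,\dots,d$ a single variable $x_j$, and give each stage $t\ge d$ the rows $x_j\ge b_{j,t}$ for $j=1,\dots,d$. Taking $b_{j,t}=t$ for one $j$ and zero for the others shows that stage $j-1$ is exceptional.

At the other extreme, consider a stationary system $Bx_{t-1}+B'x_t\ge b_t$, $t\ge1$, with the same integrality requirements at every stage. Shifting $b$ shows that either all stages are exceptional or none is. Hence none is. This recovers \cite[Lemma~7]{ZZG} and extends it to mixed-integer systems with time-varying right-hand sides.
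\end{remark}

From now on there are no integer variables. Let
\[
Y_s=\{y\in\R^{(I)}_+ : A^\top y \text{ vanishes on all stages after } s\}.
\]
For $y\in Y_s$ we regard $A^\top y$ as a vector indexed by the variables up to stage $s$. Farkas' lemma, applied to each truncation, gives
\begin{equation}\label{eq:silp}
K_s=\{p : (A^\top y)^\top p\ge b^\top y\ \text{ for all } y\in Y_s\}.
\end{equation}
So if $s$ is late and covers the support of $c$, then \eqref{eq:P} is equivalent to the semi-infinite program of minimizing $c^\top p$ over \eqref{eq:silp}. Since $Y_s$ is a convex cone, the finite support dual of that program is again \eqref{eq:FD}. The classical arguments of semi-infinite programming \cite{GL,Karney} now answer Question~\ref{q1}.

\begin{theorem}\label{thm:limit}
Suppose that $A$ has finite width or, more generally, finitely many exceptional stages.
\begin{enumerate}[(i)]
\item \eqref{eq:P} is infeasible if and only if some limit functional satisfies $\psi(b)=1$ and $\psi(Ax)=0$ for all $x$.
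\item If \eqref{eq:P} is feasible, then $v(\ref{eq:P})=v(\ref{eq:LD})$. If this value is finite, then \eqref{eq:LD} has an optimal solution.
\item If $s$ is late and covers the support of $c$, then
\[
v(\ref{eq:P})=\lim_{\delta\to\infty}\ \sup_{y\in Y_s}\big\{b^\top y-\delta\,\|c-A^\top y\|_1\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s$ as in (iii) and put $v=v(\ref{eq:P})=\inf_{p\in K_s}c^\top p$. Consider the finite-dimensional convex cone
\[
M=\{(A^\top y,\ b^\top y-\tau) : y\in Y_s,\ \tau\ge0\}.
\]
Let $(p,-\theta)$ belong to its dual cone. Then $\theta\ge0$ and $(A^\top y)^\top p\ge\theta\, b^\top y$ for all $y\in Y_s$. By \eqref{eq:silp}, $p/\theta\in K_s$ if $\theta>0$, and $K_s+p\subseteq K_s$ if $\theta=0$.

If \eqref{eq:P} is infeasible, then $K_s=\emptyset$. So $\theta$ is always zero, and therefore $(0,1)\in\cl M$. After rescaling, we obtain $y^k\in Y_s$ with $b^\top y^k=1$ and $A^\top y^k\to0$. The vectors $A^\top y^k$ have a common finite support, so $(Ax)^\top y^k\to0$ for every $x$. The converse in (i) follows from the positivity of $\psi$.

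If $v$ is finite, then $c^\top p\ge\theta v$ both for $\theta>0$ and for $\theta=0$. Hence $(c,v)\in\cl M$, and there are $y^k\in Y_s$ with $A^\top y^k\to c$ and $\liminf_k b^\top y^k\ge v$. Every feasible $x$ satisfies $b^\top y^k\le(Ax)^\top y^k\to c^\top x$. So $b^\top y^k\to v$, and $(y^k)$ defines an optimal solution of \eqref{eq:LD}. If $v=-\infty$, then (ii) is weak duality.

Part (iii) follows by dualizing the finite linear programs in \eqref{eq:box}. Their duals are always feasible, with $y=0$.
\end{proof}

\begin{theorem}\label{thm:nogap}
Let $A$ be as in Theorem~\ref{thm:limit}.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:P} is feasible and that no $r\ne0$ satisfies $Ar\ge0$ and $c^\top r\le0$. This holds, for instance, if there is a unique optimal solution. Then $v(\ref{eq:P})=v(\ref{eq:FD})$. All sufficiently long truncations have optimal solutions. Any sequence of these with $N\to\infty$ has a subsequence that converges coordinatewise to an optimal solution of \eqref{eq:P}.
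\item Let $s$ be late. For Lebesgue almost every $c$ supported on the stages up to $s$, the equality $v(\ref{eq:P})=v(\ref{eq:FD})$ holds for all $b$ for which \eqref{eq:P} is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\alpha$ be the value of a feasible solution, and let $s$ be any late stage that covers the support of $c$. Write $K^N_s(0)$ for the set $K^N_s$ with $b=0$. The closed cones $K^N_s(0)\cap\{c^\top p\le0\}$ decrease with $N$. By Theorem~\ref{thm:main}(ii) and the hypothesis, their intersection is $\{0\}$. By compactness of the unit sphere, they equal $\{0\}$ from some $N_s$ on. They are the recession cones of the nonempty polyhedra $K^N_s\cap\{c^\top p\le\alpha\}$, so these polyhedra are bounded for $N\ge N_s$.

Thus long truncations have optimal solutions $x^N$, and $x^N_{\le s}$ is bounded in $N$. Since $s$ can be arbitrarily large, a diagonal argument gives a coordinatewise convergent subsequence. Its limit is feasible and has value $\lim_Nv_N=v(\ref{eq:FD})$. It is optimal by weak duality.

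(ii) The boundary of the convex cone $M_s=\{A^\top y:y\in Y_s\}$ is a null set that does not depend on $b$. If $c\notin\cl M_s$, separation gives a recession direction of $K_s$ along which $c^\top p$ decreases. Then both values are $-\infty$.

If $c\in\inte M_s$, then for some $\epsilon>0$ the cone $M_s$ contains $c\pm\epsilon e^j$ for every unit vector $e^j$. The corresponding finitely many inequalities in \eqref{eq:silp} hold on $K^N_s$ for large $N$. They make the level sets of $c^\top p$ on $K^N_s$ compact. Hence $\lim_Nv_N=\min_{p\in K_s}c^\top p=v(\ref{eq:P})$.
\end{proof}

\begin{remark}
Part (i) is false without a hypothesis on $A$. Take scalar variables with $x_0\ge0$ and $x_{t+1}\ge kx_t$ for all $t\ge0$ and $k\ge1$. The only feasible point is zero. Yet $-x_0$ is unbounded below on every finite subsystem.
\end{remark}

\section{Duality gaps on scenario trees}\label{s:trees}

The deterministic equivalent of a stochastic program usually has infinite width. To treat it, we characterize the exceptional stages of an arbitrary matrix. Let $R_s$ be the set of rows that lie in the support of some $y\in Y_s$. Clearly $R_s\subseteq R_{s+1}$.

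\begin{lemma}\label{lem:char}
Stage $s$ is exceptional if and only if $D=R_{s+1}\setminus R_s$ is infinite.
\end{lemma}

\begin{proof}
\begin{claim}\label{cl:rows}
For any $s\le N$, a vector $p$ lies in $K_s^N$ as soon as it extends to a vector that satisfies the rows of $R_s$ up to stage $N$.
\end{claim}

\begin{proof}
Let $i$ be a row of stage at most $N$ with $(Ar)_i\le0$ on $C_s^N$. By Farkas' lemma there is $y\in\R_+^{(I)}$ with $y+e^i\in Y_s$, so $i\in R_s$. Thus each row outside $R_s$ of stage at most $N$ is strictly positive at some $r\in C_s^N$. Adding large multiples of these vectors repairs all such rows and harms no other row.
\end{proof}

Suppose that $D$ is finite, and choose $t>s$ at least as large as the stages of its rows. Let $p\in K_s$, and let $x^N$ be $N$-solutions that extend $p$. For $y\in Y_s$ and large $N$,
\[
0\le y_i\big((Ax^N)_i-b_i\big)\le(A^\top y)^\top p-b^\top y .
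\]
So $(Ax^N)_i$ is bounded for each $i\in R_s$. Along a subsequence, $(Ax^N)_i\to\sigma_i\ge b_i$ for all $i\in R_s$.

For $N\ge t$ let $S_N$ be the affine space of those $(x_0,\dots,x_N)$ that extend $p$ and satisfy $(Ax)_i=\sigma_i$ for all $i\in R_s$ up to stage $N$. By the closedness in Lemma~\ref{lem:small}, $S_N$ contains a point that also satisfies the rows in $D$. The projections of the $S_N$ onto the stages up to $t$ are decreasing nonempty affine spaces, so they are eventually constant. Hence a single $q=(q_0,\dots,q_t)$ satisfies the rows in $D$ and extends to every $S_N$. By Claim~\ref{cl:rows}, $q_{\le s+1}\in K_{s+1}$.

Now suppose that $D=\{i_1,i_2,\dots\}$ is infinite. Choose $y^k\in Y_{s+1}$ with $y^k_{i_k}=1$. Put $b_{i_k}=k(1+\|A^\top y^k\|)$, with the Euclidean norm, and put $b_i=0$ outside $D$. By Claim~\ref{cl:rows}, $0\in K_s$. A point $q\in K_{s+1}$ would satisfy $\|A^\top y^k\|\,\|q\|\ge b^\top y^k\ge b_{i_k}$ for all $k$. So $K_{s+1}=\emptyset$.
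\end{proof}

A \emph{scenario tree} is a rooted tree in which every node has a finite positive number of children. Each node $\nu$ has a probability $P_\nu>0$, equal to the sum of the probabilities of its children. Each node $\nu$ of level $t$ has its own copy $x_\nu$ of the variables $x_t$. For a row $i$ of stage $t$, let $(Ax)_{i,\nu}$ be its value along the path from the root to $\nu$. Each row $i$ of stage $t$ is imposed either in every scenario or in expectation:
\[
(Ax)_{i,\nu}\ge b_{i,\nu}\ \text{ for all $\nu$ of level $t$},\qquad\text{or}\qquad \sum_{\nu\text{ of level }t}P_\nu(Ax)_{i,\nu}\ge b_i .
\]
The second form accommodates expected total costs. Let $\hat A$ be the matrix of the resulting system, with the levels as stages.

\begin{theorem}\label{thm:stochastic}
The matrices $A$ and $\hat A$ have the same exceptional stages. In particular, if $A$ has finite width, then Theorems~\ref{thm:limit} and~\ref{thm:nogap} apply to $\hat A$ on every scenario tree.
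\end{theorem}

\begin{proof}
Let $y\in Y_s(A)$. Give multiplier $P_\nu y_i$ to the row $(i,\nu)$, and multiplier $y_i$ to a row $i$ imposed in expectation. The resulting coefficient of $x_\nu$, for $\nu$ of level $t$, is $P_\nu(A^\top y)_t$. So these multipliers lie in $Y_s(\hat A)$.

Conversely, let $\hat y\in Y_s(\hat A)$, and let $y_i$ be the sum of the multipliers of the copies of row $i$. Given $x$, set $\hat x_\nu=x_t$ for all $\nu$ of level $t$. Then $y^\top Ax=\hat y^\top\hat A\hat x$, which does not depend on the stages after $s$. So $y\in Y_s(A)$.

Thus $R_s(\hat A)$ consists exactly of the copies of the rows in $R_s(A)$. Each row has a finite positive number of copies, and Lemma~\ref{lem:char} finishes the proof.
\end{proof}

The situation changes if the matrix may depend on the last random outcome, even with a two-dimensional state.

\begin{example}\label{ex:tree}
The nodes are the finite binary words, and $\varnothing$ is the root. Node $\nu$ has state variables $g_\nu,w_\nu$ and a control $u_\nu$. Given numbers $\beta_\nu\in\{0,1\}$, minimize $-g_\varnothing$ subject to
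\[
g_{\nu1}=u_\nu,\quad g_{\nu0}=g_\nu-u_\nu,\quad w_{\nu0}=\tfrac12w_\nu,\quad 0\le g_\nu\le w_\nu,\quad g_\nu\le\beta_\nu
\]
for all $\nu$. Zero is always feasible. Let $v(\beta)$ be the optimal value. \hfill$\triangleleft$
\end{example}

A \emph{Borel dual} for this family consists of a Polish space $\Omega$ of dual solutions and a jointly Borel function $\phi(\beta,\eta)\in[-\infty,\infty]$, $\eta\in\Omega$. Its value is $\sup_\eta\phi(\beta,\eta)$, and infeasible dual solutions are given $\phi=-\infty$. This covers every dual whose variables are real sequences and whose objective, constraints and transversality conditions are built from countably many series and limits.

It covers \eqref{eq:LD} too. If $(A^\top y^k)^\top x$ converges for every $x$, then the vectors $A^\top y^k$ have a common finite support, since otherwise one can choose the coordinates of $x$ recursively to force divergence. So the constraint in \eqref{eq:LD} is a Borel condition on $(y^k)$.

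\begin{theorem}\label{thm:borel}
No Borel dual has value $v(\beta)$ for all $\beta$ in Example~\ref{ex:tree}.
\end{theorem}

\begin{proof}
Let $T$ be a tree on $\N$, that is, a set of finite sequences of natural numbers closed under initial segments. Every binary word has a unique form $\nu=0^{k_1}1\cdots0^{k_m}1\,0^k$. Put $\beta^T_\nu=1$ exactly when $(k_1,\dots,k_m)\in T$. The map $T\mapsto\beta^T$ is continuous. We show that $v(\beta^T)=-1$ if $T$ has an infinite branch, and that $v(\beta^T)=0$ otherwise.

A feasible solution satisfies
\[
0\le g_\nu-\sum_{k<n}g_{\nu0^k1}=g_{\nu0^n}\le2^{-n}w_\nu .
\]
So $g_\nu>0$ implies $g_{\nu0^k1}>0$ for some $k$. If $g_\varnothing>0$, repeating this step produces an infinite branch of $T$.

Conversely, let $(k_1,k_2,\dots)$ be an infinite branch. Let $g$ be the indicator of the initial segments of $0^{k_1}10^{k_2}1\cdots$, and put $u_\nu=g_{\nu1}$. Suppose that $\nu$ is the root or ends in $1$. Then $g_{\nu0^k}\ne0$ for only finitely many $k$, so we may take $w_\nu$ large and $w_{\nu0^k}=2^{-k}w_\nu$. This solution is feasible and has value $-1$.

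An exact Borel dual would make $\{T:\phi(\beta^T,\eta)>-1\text{ for some }\eta\}$ equal to the set of trees with no infinite branch. The first set is analytic. The second is complete coanalytic and hence not analytic \cite[Section~27.A]{Kechris}.
\end{proof}

Inserting empty stages into Example~\ref{ex:tree} makes $\rank H_t$ grow as slowly as we wish. So finite width in Theorem~\ref{thm:limit} cannot be replaced by any bound on $\rank H_t$ that tends to infinity.

\section{Convex constraints}\label{s:convex}

Let $\Gamma_t\subseteq\R^d\times\R^d$, $t\in\N$, be arbitrary convex sets. They need not be closed or bounded. An \emph{$N$-path} is a sequence $(x_0,\dots,x_N)$ with $(x_t,x_{t+1})\in\Gamma_t$ for all $t<N$. Two paths that meet at some stage can be spliced there. The system $\Gamma$ is \emph{finitely feasible} if it has an $N$-path for every $N$. Put
\[
W_t^N=\{x_t: x\text{ is an $N$-path}\},\qquad W_t=\bigcap_{N\ge t}W^N_t .
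\]
To \emph{prune} $\Gamma$ is to replace each $\Gamma_t$ by $\Gamma_t\cap(W_t\times W_{t+1})$. This is one passage to the limit, and it does not change the set of infinite paths. Let $\Gamma^{(j)}$ be the result of $j$ prunings.

If the $\Gamma_t$ are polyhedra and $\Gamma^{(1)}$ is finitely feasible, then every $K_s$ is nonempty, and Theorem~\ref{thm:main} gives an infinite path. For general convex sets we show that either there is an infinite path or pruning lowers a dimension. This is in the spirit of facial reduction \cite{BW}.

\begin{lemma}\label{lem:convex}
Suppose that for infinitely many $t$, the set $W_t$ is nonempty and $\dim W_t=\dim W_t^N$ for all large $N$. Then there is an infinite path.
\end{lemma}

\begin{proof}
Let $t_0<t_1<\cdots$ be such stages, and let $X_k$ be the affine hull of $W_{t_k}$. Then $W^N_{t_k}\subseteq X_k$ for large $N$. Form a new convex system with state spaces $X_k$, whose $k$-th relation consists of the pairs $(x_{t_k},x_{t_{k+1}})\in X_k\times X_{k+1}$ that lie on a $t_{k+1}$-path. By splicing, an infinite path of the new system gives one of the old system. Moreover, for each $k$, every sufficiently long old path restricts to a new $k$-path. So the new set $W_k$ contains the old set $W_{t_k}$.

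We may therefore assume that stage $t$ has its own state space, of dimension at most $d$, in which $U_t=\inte W_t$ is nonempty. Then
\begin{equation}\label{eq:closure}
\cl U_t=\bigcap_N\cl W_t^N
\end{equation}
by \cite[Theorems~6.3 and~6.5]{Rock}.

For $s\le t$, let $F_{s,t}$ be the space of linear functionals $\pi$ with the following property: there is an $N\ge t$ such that, for each $q$, the value $\pi(x_t)$ is bounded over the $N$-paths with $x_s=q$. All paths through a given point of stage $s+1$ can be spliced onto one initial segment. Hence $F_{s,t}\subseteq F_{s+1,t}$. As in Theorem~\ref{thm:main}, for all but at most $d$ stages $s$ there is a $t>s$ with $F_{s,t}=F_{s+1,t}$.

Fix such $s$ and $t$. Let $\rho$ be the surjective linear map whose coordinates form a basis of this common space, and put
\[
Z=\bigcap_{N\ge t}\cl\rho(W_t^N).
\]

\begin{claim}\label{cl:Z}
If $x$ is a $t$-path and $\rho(x_t)\in Z$, then $x_{s+1}\in\cl U_{s+1}$.
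\end{claim}

\begin{proof}
Let $N\ge t$, and let $\ell$ be an affine function that is nonnegative on $W^N_{s+1}$. By \eqref{eq:closure}, it suffices to show that $\ell(x_{s+1})\ge0$.

A $t$-path that ends in $W^N_t$ extends to an $N$-path. So the convex sets
\[
\{(z_t,\ell(z_{s+1})): z\text{ is a $t$-path}\}\qquad\text{and}\qquad W^N_t\times(-\infty,0)
\]
are disjoint. Choose a nonconstant affine function $(w,\tau)\mapsto\alpha\tau-\pi(w)$ that is nonnegative on the first and nonpositive on the second. Then $\alpha\ge0$, and $\pi\ge0$ on $W^N_t$. If $\alpha=0$, then $\pi$ vanishes on $W^N_t$, which has interior points. This is a contradiction, so we may take $\alpha=1$.

Now $0\le\pi(z_t)\le\ell(z_{s+1})$ for every $N$-path $z$. So the linear part of $\pi$ lies in $F_{s+1,t}$, and $\pi$ is an affine function of $\rho$. Since $\rho(x_t)\in\cl\rho(W^N_t)$, we get $\ell(x_{s+1})\ge\pi(x_t)\ge0$.
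\end{proof}

\begin{claim}\label{cl:succ}
Every $p\in U_s$ has a successor in $U_{s+1}$.
\end{claim}

\begin{proof}
Let $S$ be the convex set of points $x_s$ on the $(s+1)$-paths that end in $U_{s+1}$. Such paths exist. Taking convex combinations with one of them shows that $x_s\in\cl S$ for every path with $x_{s+1}\in\cl U_{s+1}$.

Let $p\in U_s$ and choose $N$-paths $x^N$ with $x^N_s=p$. The coordinates of $\rho$ lie in $F_{s,t}$, so the sequence $\rho(x^N_t)$ is bounded. It has an accumulation point $\xi\in Z$. Let $\bar x$ be a $t$-path that ends in $U_t$. Since $\rho$ is an open map, $\rho(\bar x_t)\in\inte Z$. Hence $(1-\lambda)\xi+\lambda\rho(\bar x_t)\in\inte Z$ for $0<\lambda<1$.

For a suitable $N$, Claim~\ref{cl:Z} therefore applies to the path $(1-\lambda)x^N_{\le t}+\lambda\bar x$. It follows that $(1-\lambda)p+\lambda\bar x_s\in\cl S$. Letting $\lambda\to0$ gives $U_s\subseteq\cl S$. Since $U_s$ is open and $S$ is convex, $U_s\subseteq\inte\cl S\subseteq S$.
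\end{proof}

Claim~\ref{cl:succ} holds for all large $s$. Start with a path that ends in $U_s$ for a large $s$, and apply the claim repeatedly.
\end{proof}

\begin{theorem}\label{thm:convex}
A convex system $\Gamma$ in $\R^d$ has an infinite path if and only if $\Gamma^{(d)}$ is finitely feasible.
\end{theorem}

\begin{proof}
Necessity is clear. For a finitely feasible system, put $m_t(\Gamma)=\min_N\dim W^N_t$ and $m(\Gamma)=\limsup_tm_t(\Gamma)$. If $\Gamma^{(1)}$ is also finitely feasible, then
\[
m_t(\Gamma^{(1)})\le\dim W_t\le m_t(\Gamma).
\]
So $m(\Gamma^{(1)})\le m(\Gamma)$, and in case of equality Lemma~\ref{lem:convex} applies to $\Gamma$. The lemma also applies if $m(\Gamma)=0$, because then, for large $t$, the nested nonempty sets $W_t^N$ are eventually a single point.

Now let $\Gamma^{(d)}$ be finitely feasible. Then $d\ge m(\Gamma^{(0)})\ge\dots\ge m(\Gamma^{(d)})\ge0$. Either two consecutive values of $m$ are equal or the last one is zero. In both cases some $\Gamma^{(j)}$ has an infinite path.
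\end{proof}

\begin{example}\label{ex:sharp}
For every $d\ge1$, $d-1$ prunings are not enough. Let $\Gamma_t$ consist of the pairs $(x,x')$ such that $0\le x\le x'$, $x^d>0$, $x^1\le\frac1{t+1}$ and, for each $j<d$,
\[
(x')^j>x^j\qquad\text{or}\qquad x^{j+1}\le\tfrac1{t+1}.
\]
Because $x'\ge x$, this set is convex. For $d=1$ the system is finitely feasible and has no infinite path.

For $d\ge2$ we have $W_t=\{x\ge0: x^1=0,\ x^d>0\}$. Indeed, $x^1$ never decreases and must tend to zero. Conversely, any such point is reached by waiting at $(0,\dots,0,\epsilon)$ for a small $\epsilon>0$. It can be continued to any finite horizon by small strict increases of all coordinates. So pruning fixes $x^1=0$ and leaves the same example in dimension $d-1$. Thus $\Gamma^{(d-1)}$ is finitely feasible, but there is no infinite path. \hfill$\triangleleft$
\end{example}

Theorem~\ref{thm:convex} has a consequence for dynamic programming. Let $f_t:\R^d\times\R^d\to[0,\infty]$ be stage costs, and let $J^*_t(x)$ be the infimum of $\sum_{\tau\ge t}f_\tau(x_\tau,x_{\tau+1})$ over sequences with $x_t=x$. \emph{Transfinite value iteration} is defined by
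\[
J^0_t=0,\qquad J_t^{\alpha+1}(x)=\inf_{x'}\{f_t(x,x')+J^\alpha_{t+1}(x')\},
\]
with suprema at limit ordinals. Convergence at step $\omega$ is classically obtained from compactness (see \cite{Bertsekas} for the set version). In general the iteration must be continued transfinitely \cite{MS}. Without convexity no countable ordinal serves for all problems, even for $d=1$, since every well-founded tree on $\N$ can be encoded as a transition relation on $\R$.

\begin{corollary}
If every $f_t$ is convex, then $J_t^{\omega\cdot(d+2)}=J_t^*$ for all $t$.
\end{corollary}

\begin{proof}
By induction, $J^\alpha\le J^*$ for all $\alpha$. For the reverse inequality it suffices to treat $t=0$. Suppose that $J_0^{\omega\cdot(d+2)}(\bar x)<\bar z$. Let $\Gamma$ be the convex system in $\R^{d+1}$ given by $(x_0,z_0)=(\bar x,\bar z)$ and $0\le z_{t+1}\le z_t-f_t(x_t,x_{t+1})$.

Call an $N$-path from $(\bar x,\bar z)$ \emph{$\alpha$-good} if $J^\alpha_N(x_N)<z_N$. An $(\alpha+1)$-good path extends by one step to an $\alpha$-good path. So an $\omega\cdot(j+1)$-good path has $\omega\cdot j$-good extensions of every length. By induction on $j$, every $\omega\cdot j$-good path is a path of $\Gamma^{(j)}$.

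The initial point is $\omega\cdot(d+2)$-good, so $\Gamma^{(d+1)}$ is finitely feasible. Theorem~\ref{thm:convex} gives an infinite path, and its cost is at most $\bar z$.
\end{proof}

Finally, linearity is essential for the conclusion that a unique optimum rules out a gap.

\begin{example}
Minimize $-w_0$ subject to the closed convex constraints
\[
x_{t+1}=x_t,\qquad 0\le x_t\le\tfrac1{t+1},\qquad w_t,w_{t+1}\ge0,\qquad w_t^2\le x_tw_{t+1}.
\]
An infinite path has $x_t=0$ and hence $w_t=0$ for all $t$. So the optimal solution is unique and has value $0$. In any truncation we may take $x_t>0$, choose $w_0\ge0$ freely, and let $w_t$ grow quickly. Every truncation therefore has value $-\infty$. By Theorem~\ref{thm:nogap}(i), this cannot happen in a linear program of finite width. \hfill$\triangleleft$
\end{example}

\appendix

\section{Details on Lemma~\ref{lem:small}}\label{ap:small}

Each minimal face of the real polyhedron $\{z:Gz\ge g\}$ is the solution set of a subsystem of the equations $Gz=g$. There are finitely many subsystems, so each minimal face contains a point of norm at most $\kappa'\|g\|$, where $\kappa'$ depends only on $G$. Let $r^1,\dots,r^m$ generate the cone $\{r:Gr\ge0\}$, and take them integral if $G$ is rational. By the decomposition theorem for polyhedra, every solution has the form $z=\bar z+\sum_j\mu_jr^j$ with $\|\bar z\|\le\kappa'\|g\|$ and $\mu\ge0$. Then $z-\sum_j\lfloor\mu_j\rfloor r^j$ is again a solution, it meets the integrality requirements, and its norm is at most $\kappa'\|g\|+\sum_j\|r^j\|$.

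If $g^k\to g$ and each system $Gz\ge g^k$ is solvable, these systems therefore have a bounded sequence of solutions. Any accumulation point solves $Gz\ge g$ and meets the integrality requirements.

\end{document}
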